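\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Coupled Wright--Fisher diffusions at linear cost]{Exact simulation of coupled Wright--Fisher diffusions at a cost linear in the number of loci}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J60, 65C30; secondary 60K35, 65C05, 92D10}

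\begin{abstract}
The exact rejection algorithm of Garc\'ia-Pareja, Hult and Koski for the coupled Wright--Fisher diffusion needs a number of attempts that grows exponentially with the number of loci. We give an exact algorithm whose expected cost is linear in the number of loci, linear in the time horizon and, up to a logarithm, quadratic in the total coupling strength at a locus. A given finite set of loci can be sampled at a cost that does not depend on the size of the network, which may be infinite. When mutation dominates selection, the same holds for the stationary distribution. Couplings may be asymmetric, long-range and of higher order. The method represents the diffusion by coupled P\'olya urns that come down from infinity. The urn sizes are controlled by a Poisson cluster process, of which only a finite part has to be generated.
\end{abstract}

\maketitle

\section{Introduction}

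An exact simulation algorithm returns values of a diffusion at prescribed times with no discretization error. The rejection algorithms of \cite{BR05,BPR06} achieve this for diffusions with unit volatility and gradient drift. General multivariate diffusions were treated in \cite{BZ20}, at infinite expected cost. Finite expected cost was obtained recently in \cite{BJL26}, under uniform ellipticity and with constants that depend on the dimension; see also \cite{CCRZ26}.

Wright--Fisher diffusions degenerate at the boundary and need other methods. Jenkins and Span\`o \cite{JS17} sampled the neutral diffusion from a series expansion and used it as a candidate for one-locus models with selection; see also \cite{EWF}. Garc\'ia-Pareja, Hult and Koski \cite{GHK} extended this approach to the coupled Wright--Fisher diffusion of \cite{AEK19}, in which $L$ loci interact through pairwise selection. Their algorithm is the basis of the likelihood estimator in \cite{GN23}. It accepts or rejects all loci together, so its cost can be exponential in $L$ even for sparse networks and arbitrarily short times. The model, however, is meant for networks of many loci.

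A second line of work uses duality. Ancestral selection graphs \cite{KN97,F01,F03} and Bernstein duals \cite{CHS22,H26} give the alleles of finitely many sampled individuals, and hence moments. They do not give the population frequencies, which depend on infinitely many ancestral lines. The law of the frequencies can be written as a mixture indexed by a birth and death process that starts from infinity \cite{BEG00}, and a related dual for the coupled model is derived in \cite{FHK21}. For one locus with genic selection, Sant, Jenkins and Ruggiero \cite{SJR26} recently found such a mixture with Dirichlet components and explicit birth and death rates.

The main result of this paper, Theorem \ref{th:main}, is an exact algorithm whose expected cost is linear in $L$ and in the time horizon, and polynomial in the selection and mutation parameters. The algorithm also has a local version, which samples a given set of loci at a cost independent of $L$. This makes exact simulation possible on infinite networks. We do not need the drift to be a gradient, so couplings may be asymmetric. They may also involve more than two loci. We know of no earlier exact sampler for this model with a cost bound subexponential in $L$, and of none for infinitely many loci. As in \cite{GHK}, mutation is parent independent. Unlike \cite{GHK}, we do not treat bridges.

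We start from a system of coupled urns that extends the birth and death process of \cite{SJR26}. The difficulty is to start the urns exactly from infinity, because every locus then takes part in infinitely many selective events in any initial time interval. We use the freedom to add balls and to slow down their removal in order to make the urn sizes a function of a subcritical Poisson cluster process. The colours at a later time then depend on finitely many clusters. The backward exploration is in the spirit of the clan of ancestors of \cite{FFG02}. Exact sampling of cluster processes goes back to \cite{BK02,MR05,CW20}. Our version combines size-biased trees \cite{LPP95}, the correction for multiple counting from \cite{KLM89}, and the rejection of previously seen points used in \cite{DEO16}.

Section \ref{sec:background} describes the model and the cost of rejection sampling. Section \ref{sec:urns} introduces the urns and shows how to sample their sizes. Section \ref{sec:main} contains the main theorem and the algorithm, and Section \ref{sec:examples} gives examples. All proofs are in Section \ref{sec:proofs}.

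\section{Background}\label{sec:background}

\subsection{Coupled Wright--Fisher diffusions}

Let $I$ be a finite or countable set of loci and $L=|I|$. Locus $i$ has $d_i$ alleles, with frequencies $x^i=(x^{ij})_{j\le d_i}$ in the unit simplex. The state space $\cX$ is the product of these simplices. The mutation parameters are $\theta^i\in[0,\infty)^{d_i}$. We write $|\cdot|$ for the sum of the entries of a vector, and put
\[
\theta^-=\inf_i|\theta^i|,\qquad \theta^+=\sup_i|\theta^i|<\infty .
\]

Selection is described by a finite or countable set $\cC$ of \emph{couplings}. A coupling $e$ has a rate $h_e>0$ and a list of loci $e_0,e_1,\dots,e_r$, with repetitions allowed. Here $r=r(e)\ge0$ and $r+1\le R$ for a fixed $R$. It also has a table $\psi_e(j;\bk)\in[0,1]$, where $j$ is an allele at $e_0$ and $\bk=(k_1,\dots,k_r)$ are alleles at $e_1,\dots,e_r$. We assume that, for a known $\kappa\in(0,\infty)$,
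\begin{equation}\label{eq:kappa}
\sum_{(e,p):\,e_p=i}h_e\le\kappa\qquad\text{for all } i\in I .
\end{equation}
The coupled Wright--Fisher diffusion $X$ has generator
\begin{equation}\label{eq:gen}
\cL=\sum_{i\in I}A^i+\sum_{e\in\cC}h_e\sum_{j,\bk}\psi_e(j;\bk)\Big(\prod_{p=1}^{r}x^{e_pk_p}\Big)S^{e_0j},
\end{equation}
acting on polynomials in finitely many coordinates, where
\begin{align*}
A^i&=\frac12\sum_{j,j'}x^{ij}(\delta_{jj'}-x^{ij'})\partial_{ij}\partial_{ij'}+\frac12\sum_j(\theta^i_j-|\theta^i|x^{ij})\partial_{ij},\\
S^{ij}&=x^{ij}\sum_{j'}(\delta_{jj'}-x^{ij'})\partial_{ij'}.
\end{align*}
Throughout, $C$ denotes a constant that depends only on $R$ and may change from line to line.

In \cite{GHK}, $L$ is finite and allele $j$ at locus $i$ has fitness $s^{ij}+\sum_{l\ne i}(H^{il}x^l)_j$, with $H$ symmetric. Adding a constant to $s^i$ or to a block $H^{il}$ does not change the drift. Writing $\osc$ for the largest entry minus the smallest, that model is therefore the case
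\begin{equation}\label{eq:pairwise}
R=2,\qquad \kappa=\max_i\Big(\osc s^i+2\sum_{l\ne i}\osc H^{il}\Big).
\end{equation}

\subsection{The ancestral graph}

Consider finitely many \emph{lines}, each placed at a locus. A \emph{sample} from a law $\mu$ on $\cX$ is obtained by drawing $x\sim\mu$ and giving each line at locus $i$ an independent allele with law $x^i$. In the \emph{ancestral graph}, lines evolve backwards in time as follows.
\begin{itemize}
\item Each pair of lines at the same locus merges at rate $1$.
\item Each line at $i$ ends, and is given allele $j$, at rate $\theta^i_j/2$.
\item For each $e$, each line at $e_0$ branches at rate $h_e$. It continues, and a new line is created at each of $e_0,\dots,e_r$.
\end{itemize}
Alleles are passed forwards in time along the lines. At a branching where the new lines carry $j,\bk$, the continuing line switches to allele $j$ with probability $\psi_e(j;\bk)$.

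We say that a family of laws $(\mu_t)$ solves the \emph{forward equation} if $\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(\cL f)\,ds$ for all polynomials $f$. The following duality is of a standard kind \cite{KN97,CHS22,H26}. We include a proof because $I$ may be infinite.

\begin{prop}\label{prop:dual}
Let $\rho=R\kappa-\theta^-/2$. Started from $K$ lines, the ancestral graph does not explode, and its expected number of lines after time $s$ is at most $Ke^{\rho s}$. If $(\mu_t)$ solves the forward equation, then a sample from $\mu_t$ is obtained by running the graph for time $t$, giving the remaining lines a sample from $\mu_0$, and passing the alleles forwards. In particular $\mu_0$ determines $\mu_t$, and the martingale problem for $\cL$ is well posed.
\end{prop}

\subsection{The cost of exact rejection}\label{sec:rejection}

The main theorem of \cite{GHK} writes the density of the coupled diffusion with respect to $L$ independent neutral ones as
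\[
\exp\Big\{A(X_0,X_T)-\int_0^T\phi(X_t)\,dt\Big\},
\]
with explicit functions satisfying $A\le A^+$ and $\phi\ge C^-$. A candidate is accepted with probability equal to this density times $e^{-A^++TC^-}$. The expected number of attempts is thus $e^{A^+-TC^-}$.

Take $L/2$ disjoint copies of the two-locus example in \cite[Section 5]{GHK}, with coupling $h>0$ and all initial frequencies $1/2$. Each pair contributes $h(X_T^{11}X_T^{21}-1/4)$ to $A$, so $A^+\ge3hL/8$. Also $\phi$ vanishes at a corner of $\cX$, so $C^-\le0$. The algorithm therefore needs at least $e^{3hL/8}$ attempts on average. This holds for every $T>0$, so splitting the time interval does not help.

We measure cost in \emph{steps}. A step is one of the following:
\begin{itemize}
\item generating a uniform variable, or an elementary operation on real numbers (arithmetic, comparison, rounding, $\exp$, $\log$);
\item reading a parameter, or drawing an allele from $x^i$ or from $\theta^i/|\theta^i|$;
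\item for a given $i$, drawing each pair $(e,p)$ with $e_p=i$ with probability $h_e/\kappa$, and nothing with the remaining probability;
\item an insertion, deletion, successor search or rank search in an ordered dictionary.
\end{itemize}
For a finite model, the draws take constant time after alias tables have been built once, in time linear in the input \cite{D86}. Balanced trees perform a dictionary operation in time logarithmic in the size of the dictionary; we do not count this factor. The algorithm ends by generating one Dirichlet vector for each requested locus, which we do not count either.

\section{Simulation of the auxiliary processes}\label{sec:urns}

\subsection{Dirichlet mixtures and coupled urns}

Place at each locus $i$ an urn with $N^i$ balls, coloured by alleles. Let $a^i$ be $\theta^i$ plus the vector of colour counts, and let $\cD_a=\bigotimes_i\mathrm{Dirichlet}(a^i)$. A zero parameter gives a zero coordinate. Put
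\[
\lambda^i(N)=\tfrac12N(N-1+|\theta^i|).
\]
A \emph{draw} from urn $i$ is an allele with law $a^i/|a^i|$. It copies each ball with probability $1/|a^i|$, and it is a fresh allele $j$ with probability $\theta^i_j/|a^i|$. We use four moves.
\begin{itemize}
\item A \emph{removal} deletes a uniformly chosen ball.
\item A \emph{neutral birth} adds a ball whose colour is a draw.
\item A \emph{replacement} is a removal followed by a neutral birth in the same urn.
\item An \emph{$e$-event} makes neutral births at $e_1,\dots,e_r$ in turn, with colours $\bk$, and then one birth at $e_0$. If the event is \emph{inactive}, this last birth is neutral. If it is \emph{active}, we take independent draws $j,j'$ from urn $e_0$, and add a ball of colour $j$ with probability $\psi_e(j;\bk)$ and of colour $j'$ otherwise.
\end{itemize}
In terms of the sizes before an $e$-event, the value of $|a^{e_0}|$ just before its last birth is
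\[
c_e=N^{e_0}+|\theta^{e_0}|+\#\{p\ge1:e_p=e_0\}.
\]

\begin{prop}\label{prop:urn}
Let $I$ and $\cC$ be finite. Suppose that the urns $(a_t)$ are a component of a non-explosive, possibly time-inhomogeneous Markov jump process, with $|a^i_t|>0$. Suppose that the moves made at a jump are decided before any ball is chosen, and that:
\begin{enumerate}
\item[(a)] the rates of removals and of replacements at $i$ add up to $\lambda^i(N^i)$;
\item[(b)] active $e$-events occur at rate $h_ec_e$;
\item[(c)] all other changes of the urns consist of neutral births, which may also occur at finitely many fixed times.
\end{enumerate}
Then $\mu_t=\E[\cD_{a_t}]$ solves the forward equation.
\end{prop}

Without selection, removals give the classical Dirichlet mixture \cite{EG93}, and replacements give the embedded Moran model \cite{DK96}. The births for genic selection at one locus are essentially those of \cite[Proposition 3.2]{SJR26}. What we exploit is the freedom left by (a) and (c).

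\subsection{Urn sizes that come down from infinity}\label{sec:sizes}

A deterministic initial state corresponds to infinitely many balls at time $0$. We now construct suitable urn sizes on a short interval $(0,\delta]$, where $\delta\le1/(1+\kappa)$. Let $n$ be the least integer such that
\begin{equation}\label{eq:n}
n\ge8R\kappa+\theta^++R+2,\qquad n\delta\ge16\log(3n).
\end{equation}
For $t>0$ and integers $m\ge n$, put
\[
\nu(t)=\frac{n\delta^2}{t^2},\qquad u(t)=-\frac{n\delta^2}{4t},\qquad t_m=\delta\sqrt{\frac nm},\qquad J_m=[t_{m+1},t_m).
\]
Then $t_n=\delta$, $du=\nu\,dt/4$, and $m<\nu\le m+1$ on $J_m$.

During $J_m$ each urn will hold at least $m$ balls. This lower bound drops by one at the start of each interval, which leaves one surplus ball to be removed. All further balls are accounted for by \emph{tokens}. Tokens have no colour and only determine the urn sizes. In the clock $u\in\mathbb R$ they are generated by the following rules.
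\begin{itemize}
\item \emph{Immigrant} tokens appear at each locus at rate $1$.
\item \emph{Spontaneous} $e$-events occur at rate $8h_e$.
\item Each living token at $e_0$ \emph{triggers} $e$-events at rate $4h_e/n$.
\item Each $e$-event creates one token at each of $e_0,\dots,e_r$.
\item Each token has an independent $\mathrm{Exp}(1)$ lifetime and an independent uniform \emph{mark} $U\in(0,1)$.
\end{itemize}
An immigrant or a spontaneous event, together with its descendants, is a \emph{cluster}. A token has at most $4R\kappa/n\le1/2$ children on average, so clusters are finite. They form a Poisson process, whose intensity we denote by $\Lambda$.

An immigrant that appears during $J_m$ is \emph{dormant} until $t_m$, when it \emph{wakes} if it is still alive. Events triggered by dormant tokens are \emph{deleted}, with all their descendants. Let $Q^i_t$ count the tokens at $i$ that are alive at time $t$ and are neither dormant nor deleted.

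The number $Z^i_m$ of immigrants that wake at $i$ at time $t_m$ is Poisson with mean $1-e^{-\Delta_m}$, where $\Delta_m=u(t_m)-u(t_{m+1})$. Define $\gamma_m$ by
\[
e^{-\gamma_m|J_m|}=\PP(Z^i_m\ge1),
\]
where $|J_m|$ is the length of $J_m$. If $Z^i_m\ge1$, let $\tau^i_m=t_m$. Otherwise let $\tau^i_m-t_{m+1}$ be an independent $\mathrm{Exp}(\gamma_m)$ variable conditioned to be less than $|J_m|$. The urn sizes are
\begin{equation}\label{eq:N}
N^i_t=m+\one\{t<\tau^i_m\}+Q^i_t\quad(t\in J_m),\qquad N^i_\delta=n+Q^i_\delta .
\end{equation}
Thus the surplus ball is removed at rate $\gamma_m$, and if this has not happened by time $t_m$, a waking token takes it over. For $t\in J_m$ put
\[
g^i_t=\gamma_m\one\{t<\tau^i_m\}+\frac{\nu(t)}4Q^i_t,\qquad \beta^i_t=2\nu(t)+\frac{\nu(t)}nQ^i_t .
\]
The size $N^i$ decreases at rate $g^i_t$, and undeleted $e$-events occur at rate $h_e\beta^{e_0}_t$.

The urns follow these sizes. Each decrease of $N^i$ is a removal. Each undeleted $e$-event is applied to the urns, and is active with probability $c_e/\beta^{e_0}_{t-}$. At $t_m$ the size $N^i$ increases by $(Z^i_m-1)^+$, and we make that many neutral births. Finally, replacements occur at rate $\lambda^i(N^i_t)-g^i_t$.

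Every birth has its own token, and hence a mark. The births of an event use the tokens that it creates. The births at $t_m$ use the waking tokens in order of appearance, omitting the first.

\begin{lem}\label{lem:rates}
We have $g^i_t\le\frac12\lambda^i(N^i_t)$ and $c_e\le\beta^{e_0}_{t-}$. Just after a birth whose token appeared at time $t$, the urn holds at least $\nu(t)$ balls.
\end{lem}

\subsection{Exact simulation of the urn sizes}

A token that appears at time $t\le\delta$ and has mark $U$ is given the \emph{label} $U\nu(t)$. We access the clusters through two kinds of sets of tokens, which we call \emph{queries}. Both include dormant and deleted tokens.
\begin{itemize}
\item The \emph{point query} $(i,t)$, for $t\le\delta$, consists of the tokens at $i$ that are alive at time $t$.
\item The \emph{label query} $(i,k)$, for an integer $k\ge1$, consists of the tokens at $i$ with label in $(k-1,k]$.
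\end{itemize}
To answer a query is to reveal all clusters that meet it. For $t\in J_m$, the point queries $(i,t)$ and $(i,t_m)$ give $Q^i_t$ and $Z^i_m$. We generate $\tau^i_m$ when it is first needed and store it. This gives $N^i_t$, $g^i_t$ and $\beta^i_t$.

In the next algorithm $b=2+16\kappa$, and $\xi,\xi'$ denote fresh $\mathrm{Exp}(1)$ variables. Marks that are not specified are uniform.

\begin{algo}[Answering a query $q$ at locus $i$]\label{alg:query}\leavevmode
\begin{enumerate}
\item[1.] Generate \emph{seed} tokens at $i$. For a point query $(i,t)$, take $\mathrm{Poisson}(b)$ seeds, each living from clock time $u(t)-\xi$ to $u(t)+\xi'$. For a label query $(i,k)$, take $\mathrm{Poisson}(b\delta/4)$ seeds, each with a time of appearance $t$ uniform on $(0,\delta]$, a lifetime $\xi$ in the clock $u$, and a label uniform on $(k-1,k]$. Discard those whose label exceeds $\nu(t)$.
\item[2.] For each seed, build its chain of ancestors. If the current token is at locus $l$ and appears at clock time $v$, choose one of the following, where $(e,p)$ ranges over the pairs with $e_p=l$.
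\begin{itemize}
\item With probability $1/b$, it is an immigrant. Stop.
\item With probability $8h_e/b$, it is token $p$ of a spontaneous $e$-event. Stop.
\item With probability $4h_e/n$, it is token $p$ of an $e$-event triggered by a token at $e_0$ that lives from $v-\xi$ to $v+\xi'$. Continue with that token.
\item With the remaining probability, discard the seed.
\end{itemize}
\item[3.] Complete each chain to a cluster. Add the other tokens of its events, and let all tokens trigger further events by the rules of Section \ref{sec:sizes}.
\item[4.] Discard each cluster that meets an earlier query. Keep each other cluster with probability $1/s$, where $s$ is its number of tokens in $q$. Add the kept clusters to those already revealed.
\end{enumerate}
\end{algo}

\begin{lem}\label{lem:query}
Algorithm \ref{alg:query} answers any adaptively chosen sequence of queries with the correct joint law. Given the past, each query has expected cost at most $C(1+\kappa)$. Moreover, let $\bar B^i$ be the sum of $1/\nu(t)$ over the times of appearance $t\le\delta$ of all tokens at $i$, and let $\bar Q^i$ be the number of tokens in the point query $(i,\delta)$. Then
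\begin{equation}\label{eq:moments}
\E[(\bar B^i)^2]\le C,\qquad \E[(n+\bar Q^i)^2]\le Cn^2 .
\end{equation}
\end{lem}

\section{Exact algorithm for coupled Wright--Fisher diffusions}\label{sec:main}

\begin{thm}\label{th:main}
Let $X$ have generator \eqref{eq:gen} and start from any $x\in\cX$, and assume \eqref{eq:kappa}. For $T>0$ put
\[
\Gamma=2+\kappa+\theta^++1/T,\qquad \rho=R\kappa-\theta^-/2 .
\]
The following hold with a constant $C$ that depends only on $R$.
\begin{enumerate}
\item[(i)] If $L<\infty$, Algorithm \ref{alg:main}(a) returns an exact sample of $X_T$ at expected cost at most
\[
C\,L\,(1+\kappa)\,\Gamma\,(T+\log\Gamma).
\]
\item[(ii)] If $L\le\infty$ and $S\subset I$ is finite, Algorithm \ref{alg:main}(b) returns an exact sample of $(X^i_T)_{i\in S}$ at expected cost at most
\[
C\,|S|\,(1+\kappa)\,\Gamma\log\Gamma\,\Big(1+\int_0^Te^{\rho s}\,ds\Big).
\]
\item[(iii)] If $\rho<0$, then $X$ has a unique stationary law, and (ii) holds for $T=\infty$, with $X_\infty$ distributed according to this law.
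\end{enumerate}
\end{thm}

The main task is to sample the urns at time $\delta$. We follow their balls backwards in time as lines. At each time, the lines at locus $i$ represent a uniform ordered sample without replacement from urn $i$. Removals do not affect them. The other moves are reversed as follows.

\emph{Tracing a draw.} Suppose that urn $i$ has $N$ balls, of which $k$ are lines. A draw is declared to be the fresh allele $j$ with probability $\theta^i_j/(N+|\theta^i|)$, and a copy of each line with probability $1/(N+|\theta^i|)$. With the remaining probability $(N-k)/(N+|\theta^i|)$ we create a new line, and the draw is a copy of it.

\emph{Undoing a birth.} Suppose that there are $N$ balls and $k$ lines just after a birth with mark $U$. If $U\le k/N$, the newborn ball is a uniformly chosen line, and this line ends. If the newborn is a line, or if its colour has been declared \emph{needed}, we trace the one or two draws of the birth in the urn of size $N-1$.

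The births of an event are undone in reverse order. If the event is active and its last newborn is a line, the colours of its other newborns are declared needed.

\emph{Replacements.} While there are $k$ lines at $i$, a uniformly chosen one ends at rate
\begin{equation}\label{eq:slow}
\lambda^i(k)\Big(1-\frac{g^i_t}{\lambda^i(N^i_t)}\Big).
\end{equation}
It is a copy of each other line with probability $1/(k-1+|\theta^i|)$, and it has the fresh allele $j$ with probability $\theta^i_j/(k-1+|\theta^i|)$.

An \emph{occasion} is either an undeleted event, with the tokens it creates, or a pair $(i,t_m)$ with $Z^i_m\ge1$, with its waking tokens. An occasion is \emph{examined} if, when it is reached, one of its tokens has a label at most the number of lines at that token's locus. By Lemma \ref{lem:rates}, $U\le k/N$ implies that the label is at most $k$. Hence occasions that are not examined do not affect the lines.

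\begin{algo}[The urns at time $\delta$ at a finite set $S$ of loci]\label{alg:entrance}\leavevmode
\begin{enumerate}
\item[1.] For each $i\in S$, find $N^i_\delta$ by a point query and create that many lines at $i$.
\item[2.] Move backwards from time $\delta$ to time $0$. Whenever there are $k$ lines at a locus $i$, make those label queries $(i,1),\dots,(i,k)$ that have not been made yet. Process the following in decreasing order of time.
\begin{itemize}
\item At a revealed occasion, test whether it is examined. If so, find the sizes of its urns by point queries, decide whether it is active if it is an event, and undo its births.
\item At each locus $i$ with $k\ge1$ lines, a clock rings at rate $\lambda^i(k)$. At a ring, find $N^i_t$ and $g^i_t$. With probability $1-g^i_t/\lambda^i(N^i_t)$, end a line as described after \eqref{eq:slow}.
\end{itemize}
\item[3.] Give each remaining line at each locus $i$ an independent allele with law $x^i$. Pass the colours forwards through the recorded operations and return $(a^i_\delta)_{i\in S}$.
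\end{enumerate}
\end{algo}

The label queries ensure that every examined occasion is revealed before it is reached. Steps 1 and 2 do not involve $x$.

\begin{prop}\label{prop:entrance}
Algorithm \ref{alg:entrance} terminates almost surely, and $\E\big[\bigotimes_{i\in S}\mathrm{Dirichlet}(a^i_\delta)\big]$ is the law of $(X^i_\delta)_{i\in S}$. The expected numbers of lines in Steps 1 and 3 are at most $C|S|n$. The expected cost is at most $C|S|n(1+\kappa)$.
\end{prop}

The rest of the time interval is covered either forwards by the urns or backwards by the ancestral graph.

\begin{algo}[Exact simulation at time $T$]\label{alg:main}
Put $\delta=\min\{T,1/(1+\kappa)\}$.
\begin{enumerate}
\item[(a)] \emph{All loci.} Run Algorithm \ref{alg:entrance} with $S=I$. Run the urns from time $\delta$ to time $T$, with removals at rates $\lambda^i(N^i)$, active $e$-events at rates $h_ec_e$, and no other moves. Return independent $\mathrm{Dirichlet}(a^i_T)$ vectors, $i\in I$.
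\item[(b)] \emph{A finite set $S$ of loci.} Run Steps 1 and 2 of Algorithm \ref{alg:entrance}. From the remaining lines, run the ancestral graph for time $T-\delta$ or until no line is left. Give any lines still present independent alleles from $x$, and pass the alleles forwards through both stages. Return independent $\mathrm{Dirichlet}(a^i_\delta)$ vectors, $i\in S$.
\end{enumerate}
\end{algo}

For finite $L$, a skeleton at several given times is obtained by repeating (a). For infinite $L$, note that the backward part of (b) does not use the initial state and ends at finitely many loci. One can therefore work backwards from the last observation time, adding these loci to the set requested at the preceding time, and then generate the values forwards.

\section{Examples}\label{sec:examples}

We spell out Theorem \ref{th:main} for the pairwise model \eqref{eq:pairwise}, with bounded $s^i$ and $|\theta^i|$ and with $T\ge1$. These are proved bounds. We have not optimized the constants or run numerical experiments.

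Suppose first that $\sum_l\osc H^{il}$ is bounded. This covers networks of bounded degree with bounded couplings, and dense networks with entries of order $1/L$. The expected cost is then $O(LT)$. In particular this holds for the example of Section \ref{sec:rejection}, where rejection needs at least $e^{3hL/8}$ attempts. The order in $L$ cannot be improved, since the output has $L$ components.

If all entries of $H$ are $O(L^{-1/2})$, as in a spin glass, then $\kappa=O(L^{1/2})$ and the expected cost is $O(L^2(T+\log L))$. For fixed $T$ this exceeds the number of blocks of $H$ only by a logarithmic factor. If the entries are merely bounded, the expected cost is $O(L^3(T+\log L))$.

Finally, let $I=\mathbb Z^d$ and $\osc H^{il}\le h\|i-l\|^{-\alpha}$ with $\alpha>d$. Every locus may then interact with infinitely many others. The frequencies in a finite window $S$ at a fixed time are sampled exactly at expected cost $O(|S|)$, with no boundary condition or truncation. If $\theta^->4\kappa$, the same is true in equilibrium.

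\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Each line branches at rate at most $\kappa$, creating at most $R$ lines, and ends by mutation at rate at least $\theta^-/2$. Every jump other than a branching removes a line. Comparison with a branching process gives non-explosion and the bound $Ke^{\rho s}$.

Let $\varphi$ be a $[0,1]$-valued function of the alleles of a finite set of lines. Let $f_\varphi(x)$ be its mean when the lines receive independent alleles from $x$. These functions span the polynomials. Write $\varphi[v\leftarrow j]$ for $\varphi$ with the allele of line $v$ set to $j$, and $\varphi[v\leftarrow v']$ when it is set to the allele of $v'$. The product rule gives
\begin{align*}
A^if_\varphi&=\sum_{\{v,v'\}\text{ at }i}(f_{\varphi[v\leftarrow v']}-f_\varphi)+\sum_{v\text{ at }i}\sum_j\frac{\theta^i_j}2(f_{\varphi[v\leftarrow j]}-f_\varphi),\\
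S^{ij}f_\varphi&=x^{ij}\sum_{v\text{ at }i}(f_{\varphi[v\leftarrow j]}-f_\varphi).
\end{align*}
Hence $\cL f_\varphi=\sum_{\varphi'}q(\varphi,\varphi')(f_{\varphi'}-f_\varphi)$. The sum is over the jumps of the graph, $q(\varphi,\varphi')$ is the rate of the jump, and $\varphi'$ is the conditional mean of $\varphi$ given the alleles of the new set of lines. With $q$ the total rate, the forward equation gives
\[
\mu_t(f_\varphi)=e^{-qt}\mu_0(f_\varphi)+\int_0^te^{-qs}\sum_{\varphi'}q(\varphi,\varphi')\,\mu_{t-s}(f_{\varphi'})\,ds .
\]
Iterate this identity $m$ times. All the functions take values in $[0,1]$, so the remainder is at most the probability of $m$ or more jumps by time $t$. This tends to zero, which proves the sampling formula.

The operator $\cL$ has a dense domain in the continuous functions on the compact space $\cX$. It satisfies the positive maximum principle, and $\cL1=0$. The martingale problem therefore has a solution for every initial law \cite[Theorem 4.5.4]{EK86}. Its one-dimensional laws solve the forward equation and so are unique. This implies uniqueness and the Markov property \cite[Theorem 4.4.2]{EK86}.
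\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:urn}]
Fix a polynomial $f$. Put $F(a)=\cD_a(f)$, and let $\varepsilon_{ij}$ be the unit vector for allele $j$ at locus $i$. We claim that
\begin{align}
\cD_a(x^{ij}f)&=\frac{a^i_j}{|a^i|}F(a+\varepsilon_{ij}),\label{eq:id1}\\
\cD_a(S^{ij}f)&=a^i_j\,[F(a+\varepsilon_{ij})-F(a)],\label{eq:id2}\\
\cD_a(A^if)&=\frac{|a^i|-1}2\sum_j(a^i_j-\theta^i_j)\,[F(a-\varepsilon_{ij})-F(a)],\label{eq:id3}
\end{align}
where terms with a zero coefficient are omitted.

It suffices to take one locus and $f=\prod_jx_j^{z_j}$. Then $F(a)=\prod_j(a_j)_{z_j}/(|a|)_{|z|}$, with rising factorials, and \eqref{eq:id1} is immediate. By continuity we may take $\theta$ positive and such that no denominator below vanishes. Both sides of \eqref{eq:id2} equal
\[
F(a)\Big[z_j-|z|\frac{a_j+z_j}{|a|+|z|}\Big].
\]
Put $y=a-\theta$ and $s=|a|+|z|-1$. Multiplied by $2/F(a)$, the two sides of \eqref{eq:id3} are
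\[
s\sum_j\frac{z_j(z_j-1+\theta_j)}{a_j+z_j-1}-|z|(|z|-1+|\theta|)
\quad\text{and}\quad
s\sum_j\frac{y_j(a_j-1)}{a_j+z_j-1}-|y|(|a|-1).
\]
They agree by the identity $z_j(z_j-1+\theta_j)-y_j(a_j-1)=(z_j-y_j)(a_j+z_j-1)$ and the same identity for the totals.

Summing \eqref{eq:id1} over $j$ shows that a neutral birth does not change the mean of $F$. Thus the moves in (c) contribute nothing to the drift of $F(a_t)$, and a replacement contributes as a removal does. By (a) and \eqref{eq:id3}, removals and replacements at $i$ contribute $\cD_a(A^if)$.

Consider an active $e$-event, with $i=e_0$. Let $P(\bk)$ be the probability that its first $r$ births have colours $\bk$, and let $a(\bk)$ be the resulting state. The draw $j'$ acts as a neutral birth. So the mean change of $F$ is
\[
\sum_{\bk}P(\bk)\sum_j\frac{a(\bk)^i_j}{c_e}\,\psi_e(j;\bk)\,[F(a(\bk)+\varepsilon_{ij})-F(a(\bk))].
\]
By \eqref{eq:id2}, and then by \eqref{eq:id1} applied $r$ times, this equals
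\[
\frac1{c_e}\sum_{j,\bk}\psi_e(j;\bk)P(\bk)\,\cD_{a(\bk)}(S^{ij}f)
=\frac1{c_e}\sum_{j,\bk}\psi_e(j;\bk)\,\cD_a\Big(\prod_{p=1}^rx^{e_pk_p}\,S^{ij}f\Big).
\]
Multiply by the rate $h_ec_e$ and sum over $e$. It follows that $F(a_t)-\int_0^t\cD_{a_s}(\cL f)\,ds$ is a local martingale. It is bounded on bounded intervals, so taking expectations gives the forward equation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
We first show that $\gamma_m\le m^2/4$. Put $y=m^2|J_m|/4$. Since $m\ge n\ge3$, we have $|J_m|\ge\delta\sqrt n/(4m^{3/2})$ and $\log(3n)\ge2$. By \eqref{eq:n},
\[
y\ge\frac{n\delta}{16}\sqrt{\frac mn}\ge\log(3n)\Big(1+\frac12\log\frac mn\Big)\ge\log(3m).
\]
In particular $\Delta_m\ge m|J_m|/4=y/m\ge1/m$. Using $1-e^{-z}\ge(1-e^{-1})\min\{z,1\}$ twice, we get $\PP(Z^i_m\ge1)\ge1/(3m)\ge e^{-y}$. This is the required bound on $\gamma_m$.

For $t\in J_m$ write $N=m+\sigma+Q$ as in \eqref{eq:N}, with $\sigma\in\{0,1\}$. Since $\nu(t)\le2m$,
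\[
4g^i_t\le\sigma m^2+2mQ\le N(N-1)\le2\lambda^i(N).
\]
Next, at the locus $e_0$, we have $c_e\le m+Q+\theta^++R\le2m+Q\le\beta^{e_0}_{t-}$.

Finally, if a token appears during $J_m$, its birth takes place in an urn that already holds at least $m$ balls, and $\nu\le m+1$ on $J_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:query}]
The probabilities in Step 2 add up to at most $(1+8\kappa)/b+4\kappa/n\le1$. Each choice can be made in a bounded number of steps.

Consider the measure $\Lambda(d\zeta)\sum_{z\in\zeta}\delta_z$ on clusters $\zeta$ with a distinguished token $z$. Decompose it according to the chain of ancestors of $z$, applying the Mecke formula \cite[Theorem 4.1]{LP17} at each generation. The weight of a chain is the product of:
\begin{itemize}
\item $dv$ for an immigrant root at clock time $v$, or $8h_e\,dv$ for a spontaneous one;
\item $(4h_e/n)\,dv$ for each triggered event, with $v$ in the life of the triggering token;
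\item the laws of the lifetimes and marks of the tokens on the chain.
\end{itemize}
Given the chain, the rest of the cluster is generated by the unconditioned rules, as in Step 3.

Now read the chain from $z$ towards the root. The time of appearance $v$ and the lifetime $s$ of each token carry the measure $dv\,e^{-s}ds$. Restricted to tokens alive at a given clock time, this is a probability measure under which age and residual life are independent $\mathrm{Exp}(1)$ variables. This accounts for the triggering tokens in Step 2 and for the seeds of a point query. For a label query, the label $M=U\nu(t)$ satisfies $du\,dU=\frac14\,dt\,dM$ on $\{M\le\nu(t)\}$, which accounts for its seeds. The factor $b$ in Step 1 cancels the factor $1/b$ at the root.

Hence Steps 1--3 produce a Poisson process of clusters with intensity $|\zeta\cap q|\,\Lambda(d\zeta)$, where $|\cdot|$ counts tokens. After Step 4 the intensity is $\Lambda$, restricted to the clusters that meet $q$ and no earlier query. A Poisson process is independent over disjoint sets. By induction on the number of queries, this is therefore the conditional law of those clusters given the earlier answers.

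A chain continues with probability at most $1/2$ at each stage. Its tokens have mean lifetime at most $2$, and every token off the chain has at most $2$ descendants on average, itself included. So each seed produces at most $C$ tokens on average. We can test whether a token lies in an earlier query by a search among the queries made at its locus. We can count the revealed tokens that contribute to $Q^i_t$ by two rank searches. Since $\delta\le1$, the expected cost is at most $Cb$.

It remains to prove \eqref{eq:moments}. A sum of $f(\zeta)\ge0$ over the clusters has mean $\int f\,d\Lambda$ and variance $\int f^2\,d\Lambda$. For $\bar B^i$ and $\bar Q^i$, the function $f$ is a sum over tokens of terms at most $1$, so $f^2\le|\zeta|f$. By the description above, $\int f\,d\Lambda$ and $\int|\zeta|f\,d\Lambda$ are at most $Cb$ in the case of $\bar Q^i$. In the case of $\bar B^i$ they are at most $Cb\int_{-\infty}^{u(\delta)}\nu^{-1}du=Cb\delta/4$. Since $b\le2n$ and $b\delta\le16$, the claim follows.
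\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entrance}]
By Lemma \ref{lem:query}, we may suppose that all clusters are generated in advance and that queries only reveal them.

\emph{Step 1: finite systems.} For $\ell>n$ choose finite sets $\cC_\ell\uparrow\cC$, and let $I_\ell$ consist of $S$ and the loci of the couplings in $\cC_\ell$. Delete all clusters with roots before $t_\ell$. Delete also all events whose coupling is not in $\cC_\ell$, with their descendants. Define the urns on $I_\ell$ for $t\in[t_\ell,\delta]$ from the remaining tokens, as in Section \ref{sec:sizes}. At time $t_\ell$ each urn has $\ell$ balls, and we colour them independently from $x$. We call this \emph{system $\ell$}.

We observe this system forwards in time, without seeing marks or dormant tokens. The pairs $(Z^i_m,\tau^i_m)$ are independent of one another. Each is also independent of the evolution before $t_m$ of the tokens counted by the $Q$'s. With $p=e^{-\gamma_m|J_m|}$ and $0\le s<|J_m|$,
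\[
\PP(\tau^i_m>t_{m+1}+s)=p+(1-p)\,\frac{e^{-\gamma_ms}-p}{1-p}=e^{-\gamma_ms}.
\]
So the indicator in \eqref{eq:N} drops at rate $\gamma_m$. If it has dropped before $t_m$, no token wakes. Otherwise the number of waking tokens is Poisson conditioned to be positive, and their residual lifetimes are $\mathrm{Exp}(1)$ in the clock $u$.

Hence the urns, the indicators and the $Q^i$ form a Markov jump process. It does not explode, because its birth rates are at most linear in the sizes. Removals occur at rate $g^i_t$. Active $e$-events occur at rate $h_e\beta^{e_0}_t\cdot c_e/\beta^{e_0}_t=h_ec_e$. By Lemma \ref{lem:rates} all rates and probabilities are well defined, and Proposition \ref{prop:urn} applies.

\emph{Step 2: the algorithm is exact for system $\ell$.} Let $\mathcal E$ be the $\sigma$-field generated by the clusters without their marks, the $\tau^i_m$, and the decisions on which events are active. Given $\mathcal E$, the sizes and the times of removals and occasions are fixed. Replacements form Poisson processes, and all choices of balls are uniform and independent.

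Take independent uniform ordered samples from the urns just after a move, independently of the past. After a removal, they are also uniform samples from the urns before it. After a birth, a sample of $k$ out of $N$ balls contains the newborn with probability $k/N$, at a uniform position, and its other members are a uniform sample of the older balls. A draw that copies an unsampled ball extends the sample uniformly. The marks are independent uniform variables given $\mathcal E$. So the rules for undoing births and tracing draws give the correct joint law of the sampled colours and the needed colours.

A replacement matters only if the newborn is a line and its colour is fresh or copies another line. Otherwise the sample remains a uniform sample of the same size. Replacements that matter occur at rate
\[
\big(\lambda^i(N)-g^i_t\big)\,\frac kN\,\frac{k-1+|\theta^i|}{N-1+|\theta^i|},
\]
which is \eqref{eq:slow}. At time $t_\ell$ the lines have independent colours from $x$. By induction over the moves, Algorithm \ref{alg:entrance}, run in system $\ell$ and stopped at $t_\ell$, returns the urns of that system at time $\delta$ on $S$ with the correct law.

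\emph{Step 3: the number of examined occasions.} Let $Y_\ell$ be this number in system $\ell$. We show that
\begin{equation}\label{eq:Y}
\E[Y_\ell]\le C|S|n\qquad\text{for all }\ell .
\end{equation}
Let $B^i(t)$ be the sum of $1/\nu$, evaluated at the time of appearance, over the tokens at $i$ that belong to occasions up to time $t$. Then $B^i\le\bar B^i$. Define $\mathcal E$-measurable weights forwards in time by
\begin{equation}\label{eq:w}
w^i(t)=B^i(t)+\sum_{(e,s)}\frac{G_e(s)}{N^i_s},\qquad G_e(s)=\sum_{p=0}^{r(e)}w^{e_p}(s-),
\end{equation}
where the sum runs over the active $e$-events with $e_0=i$ at times $s\le t$.

We claim the following. If there are $k_i$ lines at each locus $i$ at time $t$, then, given $\mathcal E$, the expected number of occasions examined in $[t_\ell,t]$ is at most $\sum_ik_iw^i(t)$.

We use induction over the occasions. Replacements only reduce the $k_i$. An occasion is examined with probability at most the increment that it makes to $\sum_ik_iB^i$. Undoing it increases no $k_i$, unless it is an active $e$-event whose last newborn is a line. For an event at time $s$ this has probability $k_{e_0}/N^{e_0}_s$. In that case the net gain is at most one line for each entry of $e_0,\dots,e_r$, which adds at most $G_e(s)$ to $\sum_ik_iw^i(s-)$. These are exactly the increments in \eqref{eq:w}, so the claim holds. In particular,
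\begin{equation}\label{eq:Ycond}
\E[Y_\ell\mid\mathcal E]\le\sum_{i\in S}N^i_\delta\,w^i(\delta).
\end{equation}

The weights are adapted to the forward observation of Step 1, if a token's time of appearance is disclosed when it wakes. Stop them at the $K$th event, so that they are square integrable by \eqref{eq:moments}. Let $W(t)$ be the maximum over $i\in I_\ell$ of the second moment of the stopped $w^i(t)$. Before the stopping time, $G_e(s)$ has second moment at most $R^2W(s)$.

Active $e$-events have rate $h_ec_e$. The size $N$ of urn $e_0$ after such an event satisfies $c_e\le N+\theta^+\le2N$. So the compensator of the sum in \eqref{eq:w} is at most $2\int\sum_{e_0=i}h_eG_e(s)\,ds$. By the Cauchy--Schwarz inequality and $\kappa\delta\le1$, its second moment is at most $4\kappa R^2\int W$. The compensated sum has second moment $\E\int\sum_{e_0=i}h_ec_eG_e^2N^{-2}ds\le2\kappa R^2\int W$. With \eqref{eq:moments} we obtain
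\[
W(t)\le C+18\kappa R^2\int_{t_\ell}^tW(s)\,ds .
\]
Gronwall's lemma and monotone convergence as $K\to\infty$ give $\E[w^i(\delta)^2]\le C$. Since $N^i_\delta\le n+\bar Q^i$, \eqref{eq:Y} follows from \eqref{eq:Ycond}, \eqref{eq:moments} and the Cauchy--Schwarz inequality.

\emph{Step 4: termination and cost.} Run the algorithm in the full system and in every system $\ell$, with the same clusters and the same auxiliary randomness. Any finite initial part of the full run reveals finitely many finite clusters and visits finitely many positive times. For large $\ell$ these clusters are unchanged in system $\ell$, and these times exceed $t_\ell$. Since system $\ell$ has no additional tokens, its run begins in the same way. So the number $Y$ of occasions examined in the full run is at most $\liminf Y_\ell$. By Fatou's lemma, $\E[Y]\le C|S|n$.

The initial number of lines, plus all later increases, is at most $V=\sum_{i\in S}N^i_\delta+RY$, and $\E[V]\le C|S|n$. This gives the stated bounds on the numbers of lines. There are at most $V$ label queries. At most $V$ clock rings end a line, and by Lemma \ref{lem:rates} each ring does so with conditional probability at least $1/2$. So the expected number of rings is at most $2\E[V]$.

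Each ring and each examined occasion needs at most $2R$ point queries. The expected number of queries is therefore at most $C|S|n$. By the conditional bound in Lemma \ref{lem:query}, their expected total cost is at most $C|S|n(1+\kappa)$. Keep the revealed occasions and the next ring of each clock in a dictionary ordered by time. The remaining work is then at most $C$ steps for each revealed token, ring and line. This proves the cost bound, and hence termination.

\emph{Step 5: the law of the output.} The full run is finite, so almost surely it coincides with the run in system $\ell$ for all large $\ell$. By Step 2, the mixture in the statement is thus the limit of the marginals on $S$ of $\mu^\ell_\delta$, where $\mu^\ell_t=\E[\cD_{a_t}]$ in system $\ell$.

By Propositions \ref{prop:urn} and \ref{prop:dual}, a sample from $\mu^\ell_\delta$ is obtained from a sample from $\mu^\ell_{t_\ell}$ through the ancestral graph with couplings $\cC_\ell$, run for time $\delta-t_\ell$. The full graph makes finitely many jumps in $[0,\delta]$, almost surely none at $\delta$. So the graphs can be coupled to agree for all large $\ell$. Each marginal of $\mu^\ell_{t_\ell}$ converges to the point mass at $x^i$, by the law of large numbers. Hence all moments of $\mu^\ell_\delta$ on $S$ converge to those of $X_\delta$. Moments determine laws on a finite product of simplices, which completes the proof.
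\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $1/\delta\le\Gamma$ and $\Gamma\ge2$, \eqref{eq:n} gives $n\le C\Gamma\log\Gamma$.

(i) By Proposition \ref{prop:entrance}, $\E[\cD_{a_\delta}]$ is the law of $X_\delta$. By Proposition \ref{prop:urn} and the uniqueness in Proposition \ref{prop:dual}, $\E[\cD_{a_T}]$ is the law of $X_T$.

To run the urns, give each locus $i$ a removal clock of rate $\lambda^i(N^i)$ and a selection clock of rate $\kappa(N^i+\vartheta)$, where $\vartheta=\theta^++R$. When the latter rings, draw a pair $(e,p)$ at $i$. If $p=0$, make an active $e$-event with probability $c_e/(N^i+\vartheta)$. Each ring costs at most $C$ steps. The number of removals is at most the initial number of balls plus the number of births. With $m(t)=\sum_i\E[N^i_t]$, the expected cost of this stage is therefore at most
\[
C\Big(m(\delta)+\kappa\int_\delta^T(m(t)+L\vartheta)\,dt\Big).
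\]
For all real $N$ we have $\frac12N(N-1)\ge2R\kappa N-\frac12(2R\kappa+\frac12)^2$. Hence
\[
m'(t)\le\sum_i\E\Big[R\kappa(N^i_t+\vartheta)-\tfrac12N^i_t(N^i_t-1)\Big]\le-R\kappa\,m(t)+CL(1+\kappa)\Gamma .
\]
Integrating gives $R\kappa\int_\delta^Tm(t)\,dt\le m(\delta)+CL(1+\kappa)\Gamma T$, and $m(\delta)\le CLn$. Adding the cost $CLn(1+\kappa)$ of Algorithm \ref{alg:entrance} proves (i).

(ii) Steps 1 and 2 of Algorithm \ref{alg:entrance} do not depend on the initial state. By Proposition \ref{prop:dual}, Algorithm \ref{alg:main}(b) gives the lines that remain after these steps a sample from the law of $X_{T-\delta}$. Its urns thus have the same law as those of Algorithm \ref{alg:entrance} started from an independent copy of $X_{T-\delta}$. Exactness follows from Proposition \ref{prop:entrance} and the Markov property.

The graph starts from at most $C|S|n$ lines on average. Branchings are proposed at rate $\kappa$ per line, and every other jump removes a line. By Proposition \ref{prop:dual}, the expected cost of the graph is at most $C|S|n(1+\kappa\int_0^Te^{\rho s}ds)$. Together with Proposition \ref{prop:entrance}, this proves (ii).

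(iii) If $\rho<0$, the expected number of lines tends to zero, so the graph almost surely loses all its lines. By Proposition \ref{prop:dual}, the moments of $X_t$ converge to limits that do not depend on the initial law. As $\cX$ is compact, they are the moments of a law $\mu_\infty$. A sample from $\mu_\infty$ is obtained by running the graph until no line is left.

The sampling formula and dominated convergence show that the semigroup maps polynomials to continuous functions. It is therefore Feller, and $\mu_\infty$ is its unique stationary law. The proof of (ii) now applies with $\mu_\infty$ in place of the law of $X_{T-\delta}$.
\end{proof}

\end{document}
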